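\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{An Elementary Derivation of Optimal Dubins' Paths on the Unit Sphere
with Free Terminal Orientation for $r \leq \sqrt{3}/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper treats the shortest path problem for a Dubins vehicle that moves on
a unit sphere with minimum turning radius $r$ and must reach a given location
with any heading. For $r \leq \frac{\sqrt{3}}{2}$, Kumar, Darbha, Manyam, and
Casbeer reduced the possible optimal paths to seven candidates of type $CG$,
$CC$, $C$, or $G$, where $C$ is a tight turn and $G$ is a great circular arc.
Their argument applies the maximum principle and then eliminates extremals one
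family at a time. Here, a short and self-contained proof is given that uses
only calculus. One differential identity, applied once to the left turn and
once to the right turn, compares an explicit path with every competitor. The
proof also decides which candidate is optimal: for
$r \leq \frac{\sqrt{3}}{2}$, it is of type $CC$ exactly when the final location
lies strictly inside one of the two initial turning circles. For each
$r \in (\frac{\sqrt{3}}{2}, 1)$, a location is exhibited that no path of the
listed types can reach.
\end{abstract}

\section{Introduction}

A fixed-wing Unmanned Aerial Vehicle (UAV) must keep moving forward and cannot
turn arbitrarily fast. Its routes are therefore often planned with the model of
Dubins \cite{Dubins}, in which the speed is one and the curvature is bounded.
In the plane, a shortest path between two configurations (a location together
with a heading) has at most three segments, each a tight left turn $L$, a tight
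right turn $R$, or a straight line \cite{Dubins}. Reeds and Shepp \cite{RS}
solved the variant in which the vehicle may also reverse.

These results were later rederived from Pontryagin's Maximum Principle (PMP)
\cite{PMP} in \cite{ST, BCL}. The planar problem with a free final heading was
studied in \cite{CH, BB}. Its solution is a turn followed by a straight line,
unless the final location is inside a turning circle, in which case it consists
of two opposite turns.

On a unit sphere, straight lines are replaced by great circular arcs $G$, and
the answer depends on the radius $r$ of the tight turns $C \in \{L, R\}$. For a
prescribed final configuration, the case $r = \frac{1}{\sqrt{2}}$ was treated
in \cite{Monroy}, the range $r \leq \frac{1}{2}$ in \cite{Darbha}, and larger
radii in \cite{Kumar25}; an analytic computation of the segment angles is given
in \cite{Li}. For a free final heading, the types $CG$, $CC$, $C$, and $G$ were
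shown to suffice for $r \leq \frac{1}{2}$ in \cite{Kumar23}. Kumar, Darbha,
Manyam, and Casbeer \cite{Kumar24} extended this to
$r \leq \frac{\sqrt{3}}{2}$. They also showed that, in this range, the arc
angle of a $G$ segment is at most $\pi$ and that of the second segment of a
$CC$ path exceeds $\pi$, which leaves seven candidates.

However, the route to this theorem is long. The proof in \cite{Kumar24} applies
PMP on $SO(3)$ and treats normal and abnormal extremals separately, using
lemmas from \cite{Darbha, Kumar23, KumarEq}. It then removes the unwanted
concatenations by geometric shortcuts and compares two $CG$ paths by a case
analysis. None of these steps is needed below. The contributions of this
article are the following:
\begin{enumerate}
\item Proving the theorem of \cite{Kumar24}, for all
$r \leq \frac{\sqrt{3}}{2}$, without PMP, an existence theorem, or any earlier
result on Dubins paths.
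\item Identifying every optimal path for $r \leq \frac{\sqrt{3}}{2}$. For final
locations that are inside neither turning circle, the identification holds for
all $r \in (0, 1)$.
\item Showing that the list of types is insufficient for every
$r \in (\frac{\sqrt{3}}{2}, 1)$.
\end{enumerate}

The method is the classical one of guessing the optimal cost and verifying it
by a differential inequality \cite{Isaacs, Bolt}. The coordinates are attached
to the vehicle, as in the homicidal chauffeur game of Isaacs \cite{Isaacs}. The
resulting system on the sphere is the one studied in \cite{BC, BM}, where the
distinguished point lies on the axis of the drift rather than on the axis of
the control. The division into cases follows the planar solution
\cite{CH, BB} and also appears, as a necessary condition for $CC$ paths, in
\cite[Lemma~11]{Kumar24}.

\section{Model Relative to the Vehicle and Optimal Paths}

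As in \cite{Darbha}, the location $\mathbf{X}$, the heading $\mathbf{T}$, and
$\mathbf{N} = \mathbf{X} \times \mathbf{T}$ form an orthonormal frame with
\begin{align*}
\dot{\mathbf{X}} = \mathbf{T}, \quad
\dot{\mathbf{T}} = -\mathbf{X} + u \mathbf{N}, \quad
\dot{\mathbf{N}} = -u \mathbf{T}.
\end{align*}
The dot denotes the derivative with respect to the arc length $s$, and the
geodesic curvature $u$ is any measurable function with $|u| \leq U$. Statements
about derivatives and controls hold almost everywhere. Write
\begin{align*}
r = \frac{1}{\sqrt{1 + U^2}} = \sin \rho, \quad c = \cos \rho, \quad
0 < \rho < \frac{\pi}{2},
\end{align*}
so that $U = c/r$. The controls $U$, $-U$, and $0$ produce $L$, $R$, and $G$
segments. A segment of arc angle $\phi$ has length $r\phi$ if it is a turn and
$\phi$ otherwise.

Given the initial frame and a location $\mathbf{X}_f \neq \mathbf{X}(0)$, the
length $\ell$ is to be minimized subject to $\mathbf{X}(\ell) = \mathbf{X}_f$.
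Every path may be assumed to end at its first visit to $\mathbf{X}_f$. Define
the \emph{state} as the unit vector
\begin{align*}
p = (x, y, z) = (\mathbf{X}_f \cdot \mathbf{X},\,
\mathbf{X}_f \cdot \mathbf{T},\, \mathbf{X}_f \cdot \mathbf{N}).
\end{align*}
The problem is then to steer $p$ to $e = (1, 0, 0)$ under
\begin{align} \label{eq:system}
\dot{x} = y, \quad \dot{y} = -x + uz, \quad \dot{z} = -uy.
\end{align}
The reflection $(z, u) \mapsto (-z, -u)$ preserves \eqref{eq:system} and
exchanges $L$ and $R$.

The two turning circles are centered at $c\mathbf{X} \pm r\mathbf{N}$.
Coordinates adapted to them are
\begin{align*}
h_L &= cx + rz, & w_L &= rx - cz, & v_L &= c - ru, \\
h_R &= cx - rz, & w_R &= rx + cz, & v_R &= c + ru.
\end{align*}
Thus $\mathbf{X}_f$ is strictly inside the left (right) turning circle exactly
when $h_L > c$ ($h_R > c$). For either subscript, $w^2 + y^2 = 1 - h^2$ and
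$v \geq 0$, with $v = 0$ exactly for the corresponding tight turn. Where
$|h| < 1$, let $\theta$ be a continuous choice of the polar angle of $(w, y)$.

\begin{lemma} \label{lem:identity}
For either subscript, $\dot{h} = vy$ and
\begin{align} \label{eq:square}
(c - hx)^2 = (c^2 - h^2) y^2 + (1 - h^2) z^2.
\end{align}
Moreover, if $F$ is continuously differentiable and $|h| < 1$, then
\begin{align} \label{eq:rate}
\begin{split}
&\frac{d}{ds} \big( r\theta + F(h) \big) = -1 + \frac{vB}{1 - h^2}, \\
&\text{where } B = c - hx + (1 - h^2) F'(h)\, y.
\end{split}
\end{align}
\end{lemma}
\begin{proof}
By reflection, it suffices to take the subscript $L$. Expanding gives
$(c - hx)^2 - (c^2 - h^2)(1 - x^2) = (h - cx)^2 = r^2 z^2$, which is
\eqref{eq:square} because $1 - x^2 = y^2 + z^2$. Next, \eqref{eq:system} and
$ru = c - v$ give
\begin{align*}
\dot{h} = vy, \quad r\dot{w} = (1 - cv) y, \quad r\dot{y} = -w - vz.
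\end{align*}
Since $cy^2 - wz = c(1 - x^2) - rxz = c - hx$,
\begin{align*}
(1 - h^2)\, r\dot{\theta} = r(w\dot{y} - y\dot{w}) = -(1 - h^2) + v(c - hx).
\end{align*}
Dividing by $1 - h^2$ and adding $F'(h) \dot{h}$ yields \eqref{eq:rate}.
\end{proof}

In particular, during a tight turn the corresponding $h$ is constant and
$\theta$ decreases by the arc angle. The result to be proved is the following.
Its first paragraph contains \cite[Theorem~3]{Kumar24}.

\begin{theorem} \label{thm:main}
Let $0 < r \leq \frac{\sqrt{3}}{2}$ and $\mathbf{X}_f \neq \mathbf{X}(0)$. An
optimal path exists, and every optimal path is of type $LG$, $RG$, $LR$, $RL$,
$L$, $R$, or $G$. Each turn has arc angle less than $2\pi$, a $G$ segment has
arc angle at most $\pi$, and the second segment of a $CC$ path has arc angle
greater than $\pi$. These conditions leave at most one candidate of each of the
seven types.

More precisely, in terms of the initial state:
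\begin{enumerate}
\item If $h_L > c$ ($h_R > c$), the optimal path is unique and of type $RL$
($LR$).
\item Suppose $h_L, h_R \leq c$. If $z > 0$ ($z < 0$), the optimal path is
unique and of type $LG$ or $L$ ($RG$ or $R$). If $z = 0$ and $y \geq 0$, it is
unique and of type $G$. If $z = 0$ and $y < 0$, there are exactly two optimal
paths, an $LG$ path and its mirror image.
\end{enumerate}
Statement 2) holds for all $r \in (0, 1)$.
\end{theorem}

If $(x, y, z)$ solves \eqref{eq:system} with control $u$, then $(x, y, |z|)$
solves it with control $u \operatorname{sgn} z$. This operation, called
\emph{folding}, preserves length. It therefore suffices to study \emph{upper
paths}, along which $z \geq 0$. Apart from $e$, the hemisphere $z \geq 0$ is
the disjoint union of
\begin{align*}
\Omega = \{ z \geq 0,\ h_L \leq c \} \setminus \{e\}
\quad \text{and} \quad D = \{ h_L > c \}.
\end{align*}
Note that $z > 0$ whenever $h_L \geq c$ and $p \neq e$, since then
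$rz \geq c(1 - x) > 0$. A path $\gamma_p$ is now constructed from each state
$p$ of these two sets.

\subsection{Final location on or outside the circle ($p \in \Omega$)}

Let $\Gamma = \{ z = 0,\ y \geq 0 \}$. This half circle consists of the states
that a $G$ segment of arc angle at most $\pi$ takes to $e$. On $\Omega$, one
has $-c \leq cx \leq h_L \leq c$. Hence the circle traced by the state in a
left turn from $p$ meets $\Gamma$ at exactly one point, the one with
$x = h_L/c$.

Let $\gamma_p$ turn left until it reaches this point and then follow $\Gamma$
to $e$; either segment may be empty. During the turn $\dot{z} = -Uy$, so $z$
increases where $y < 0$ and can descend to zero only on $\Gamma$. Thus $z > 0$
in the interior of the turn, and $\gamma_p$ is an upper path.

\begin{lemma} \label{lem:outside}
For $r \in (0, 1)$ and $p \in \Omega$, the path $\gamma_p$ is the unique
shortest upper path from $p$ to $e$.
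\end{lemma}
The proof is given in Section~\ref{sec:outside}.

\subsection{Final location inside the circle ($p \in D$)}

Let $r \leq \frac{\sqrt{3}}{2}$. Then $3\rho \leq \pi$ and
$|\cos 2\rho| \leq c$. The set $D$ is an open cap of angular radius $\rho$. Its
center $(c, 0, r)$ is at angular distance $2\rho$ from $(c, 0, -r)$ and $\rho$
from $e$. By the triangle inequality,
\begin{align} \label{eq:range}
\cos 3\rho < h_R < c, \quad x > \cos 2\rho \geq -c \quad \text{on } D.
\end{align}
The two systems of coordinates are related by
\begin{align}
h_R &= h_L \cos 2\rho + w_L \sin 2\rho, \label{eq:hR} \\
h_L &= h_R \cos 2\rho + w_R \sin 2\rho. \label{eq:hL}
\end{align}

Let $E = \{ h_L = c,\ y < 0 \}$, which is half of the boundary of $D$. Its
points have $(w_L, y) = r(\cos \beta, \sin \beta)$ with
$\beta \in (\pi, 2\pi)$, and a left turn of arc angle $\beta$ takes such a
point to $e$. By \eqref{eq:hR},
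\begin{align} \label{eq:beta}
h_R = c \cos 2\rho + r \sin 2\rho \cos \beta \quad \text{on } E.
\end{align}
As $\beta$ runs from $\pi$ to $2\pi$, this expression increases from
$\cos 3\rho$ to $c$ with positive derivative. Hence each $p \in D$ has the same
value of $h_R$ as exactly one point $q = (x_q, y_q, z_q) \in E$, and $q$ is a
smooth function of that value.

On $D \cup E$, one has $|h_R \cos 2\rho| < c \leq h_L$. So \eqref{eq:hL} gives
$w_R > 0$, and $\theta_R$ may be taken to be $\arctan(y/w_R)$. Also by
\eqref{eq:hL}, the part in $D$ of the circle $h_R = h_R(q)$ is the arc
$w_R > w_R(q)$, that is, $|\theta_R| < -\theta_R(q)$. Since
$w_R^2 + y^2 = 1 - h_R^2$ and $2rz = h_L - h_R$, the point $p$ satisfies
\begin{align} \label{eq:compare}
|y| < |y_q|, \quad z > z_q > 0.
\end{align}
A right turn from $p$ therefore stays in $D$ until it reaches $q$, after the
arc angle $\alpha = \theta_R(p) - \theta_R(q) \in (0, \pi)$. Let $\gamma_p$ be
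the path $R_\alpha L_\beta$ that switches at $q$. It has $z > 0$ until it ends.

\begin{lemma} \label{lem:inside}
For $r \leq \frac{\sqrt{3}}{2}$ and $p \in D$, the path $\gamma_p$ is the
unique shortest upper path from $p$ to $e$.
\end{lemma}
The proof relies on Lemma~\ref{lem:outside} and is deferred to
Section~\ref{sec:inside}. The theorem follows from the two lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By reflection, assume that the initial state $p$ has $z \geq 0$, so that
$h_R \leq h_L$. By Lemmas~\ref{lem:outside} and~\ref{lem:inside}, $\gamma_p$ is
optimal and every optimal path folds onto it. Along $\gamma_p$, the set of $s$
with $z > 0$ is an interval, possibly empty. Hence only $\gamma_p$ and its
mirror image fold onto $\gamma_p$. The mirror image is a second path from $p$
exactly when $p$ has $z = 0$ and $y < 0$. This proves 1), 2), and the bounds on
the arc angles.

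It remains to count the candidates. An $LG$ path obeying the bounds switches at
the point of $\Gamma$ with the initial value of $h_L$. An $RL$ path obeying
them switches at the point of $E$ with the initial value of $h_R$. There is at
most one such point in each case, and it determines the path. The types $RG$
and $LR$ are symmetric, and a single segment is determined by its endpoint.
\end{proof}

\section{Optimality of the $LG$ Path} \label{sec:outside}

In this section, Lemma~\ref{lem:outside} is proved. The subscript $L$ is
omitted throughout.

If $y = 0$, $w \geq 0$, and $|h| \leq c$, then $w \geq r$ and
$z = rh - cw \leq 0$, with equality only at $e$. Thus $\Omega$ contains no
point with $y = 0$ and $w \geq 0$, and $\theta$ can be chosen smoothly on
$\Omega$ with values in $(0, 2\pi)$. Define\footnote{Up to a factor of $-2$,
the integrand is the derivative that arises in the comparison of two $LG$ paths
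in \cite[Lemma~14]{Kumar24}, where $h$ is called $d$.}
\begin{align*}
V = r\theta + \int_h^c \frac{\sqrt{c^2 - t^2}}{1 - t^2}\, dt
\quad \text{on } \Omega.
\end{align*}

\begin{proof}[Proof of Lemma~\ref{lem:outside}]
For the function $V$, the quantity $B$ in \eqref{eq:rate} is
\begin{align*}
B = c - hx - \sqrt{c^2 - h^2}\, y.
\end{align*}
Since $c - hx \geq 0$, identity \eqref{eq:square} shows that $B > 0$ when
$z > 0$. When $z = 0$, one has $h = cx$ and $B = c(y^2 - y|y|)$. Thus
$B \geq 0$, and $B$ vanishes exactly on $\Gamma$. Along any path in $\Omega$,
\begin{align} \label{eq:V}
\dot{V} \geq -1, \text{ with equality iff } u = U \text{ or } p \in \Gamma.
\end{align}

Consider next the end of any upper path $p(s)$, $0 \leq s \leq \ell$. Near $e$,
one has $\dot{y} = -x + uz < 0$. Hence $y > 0$ just before $\ell$, and there
$h$ is nondecreasing, because $\dot{h} = vy$. Consequently,
\begin{align} \label{eq:end}
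p(s) \in \Omega \text{ for } s < \ell \text{ near } \ell,
\quad \lim_{s \to \ell} V(p(s)) = 0.
\end{align}
Integrating \eqref{eq:V} shows that $\gamma_p$ has length $V(p)$, and that
$\ell \geq V(p(0))$ for every upper path that avoids $D$.

Now suppose that an upper path starts in $\Omega$ and visits $D$. Let
$s_1 < s_2$ be the infimum and supremum of $\{ s : p(s) \in D \}$. By
\eqref{eq:end}, $s_2 < \ell$. At both instants $h = c$, and so $V = r\theta$.
Since $\dot{h} = vy$, the value of $h$ cannot rise where $y < 0$ or fall where
$y > 0$. Hence $y(s_1) \geq 0 \geq y(s_2)$, which gives
\begin{align*}
V(p(s_1)) \leq \pi r \leq V(p(s_2)).
\end{align*}
Integrating \eqref{eq:V} over $[0, s_1]$ and $[s_2, \ell)$ yields
\begin{align*}
V(p(0)) \leq s_1 + V(p(s_2)) \leq s_1 + \ell - s_2 < \ell.
\end{align*}
Such a path is thus strictly longer than $\gamma_{p(0)}$.

Finally, suppose $\ell = V(p(0))$. The path then avoids $D$ and, by
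\eqref{eq:V}, turns left whenever it is off $\Gamma$. It cannot leave $\Gamma$
once there. Indeed, a left turn from a point of $\Gamma \setminus \{e\}$
immediately has $y > 0$ (at $-e$, because $\dot{y} = 1$), and so it makes $z$
negative. On $\Gamma$, the equation $\dot{z} = -uy = 0$ forces $u = 0$. Hence
the path is $\gamma_{p(0)}$.
\end{proof}

\section{Proof for Lemma~\ref{lem:inside}} \label{sec:inside}

In this section, $h$ stands for $h_R$. The length of $\gamma_p$ is
\begin{align*}
W(p) = r(\alpha + \beta) = r\theta_R(p) + F(h),
\end{align*}
where $F(h) = r\theta_L(q) - r\theta_R(q)$ is smooth on $(\cos 3\rho, c)$. The
same formula defines $W$ on $E$, where $W = r\theta_L = V$. An explicit
expression for $F$ will not be needed.

\begin{proof}
Let $k = (1 - h^2) F'(h)$, so that $B = c - hx + ky$ in \eqref{eq:rate}. The
arc $E$ is traced by a left turn, along which $W = r\theta_L$ has derivative
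$-1$ and $v_R = 2c \neq 0$. Hence $B$ vanishes at every $q \in E$, that is,
$c - hx_q = -ky_q$. Squaring and using \eqref{eq:square} gives
\begin{align*}
k^2 = c^2 - h^2 + (1 - h^2) z_q^2 / y_q^2.
\end{align*}
At a point $p \in D$ with the same value of $h$, \eqref{eq:square} and
\eqref{eq:compare} now give
\begin{align*}
(c - hx)^2 - k^2 y^2
= (1 - h^2) \Big( z^2 - z_q^2\, \frac{y^2}{y_q^2} \Big) > 0.
\end{align*}
Moreover, $hx < c$: by \eqref{eq:range}, if $h$ and $x$ have the same sign, one
of them has absolute value less than $c$. Thus $c - hx > |ky|$, and so $B > 0$.
Along any path in $D$,
\begin{align} \label{eq:W}
\dot{W} \geq -1, \text{ with equality iff } u = -U.
\end{align}

Consider an upper path of length $\ell$ with $p(0) \in D$, and let $s_1$ be the
first instant at which it is not in $D$. By \eqref{eq:end}, $s_1 < \ell$. Since
$\dot{h}_L = v_L y$, one has $y(s_1) \leq 0$. Thus $p(s_1)$ is either in $E$ or
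is the endpoint of $E$ with $\beta = \pi$.

If $r < \frac{\sqrt{3}}{2}$, this endpoint has $h = \cos 3\rho > -1$, and hence
$w_R > 0$ by \eqref{eq:hL}. So $\theta_R$ and $q$ extend continuously to it,
and in both cases $W(p(s)) \to V(p(s_1))$ as $s \uparrow s_1$. By \eqref{eq:W}
and Lemma~\ref{lem:outside},
\begin{align} \label{eq:bound}
W(p(0)) \leq s_1 + V(p(s_1)) \leq \ell.
\end{align}
If $r = \frac{\sqrt{3}}{2}$, the same path is admissible for every smaller
radius. The condition $p(0) \in D$ is open in the radius, and $W(p(0))$ depends
continuously on the radius by \eqref{eq:beta}. Hence $W(p(0)) \leq \ell$
follows from \eqref{eq:bound} in the limit. Thus $\gamma_{p(0)}$ is shortest
for all $r \leq \frac{\sqrt{3}}{2}$.

Finally, suppose $\ell = W(p(0))$. For $s < s_1$, use \eqref{eq:W} on $[0, s]$
and the bound just proved on $[s, \ell]$ to obtain
\begin{align*}
\ell = W(p(0)) \leq s + W(p(s)) \leq \ell.
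\end{align*}
Equality therefore holds in \eqref{eq:W} on $[0, s_1)$, so the path turns right
until it reaches $q$. By Lemma~\ref{lem:outside}, the remainder is the left
turn from $q$ to $e$.
\end{proof}

\textbf{Remark:} The bound on $r$ cannot be relaxed. Let
$r \in (\frac{\sqrt{3}}{2}, 1)$, so that $c < \frac{1}{2}$, and take
$p = (-c, 0, r)$. A right turn leaves this state fixed. Since
$h_L = 1 - 2c^2 > c$, a left turn keeps it in $D$. No single segment leads from
$D$ to $e$, because $z > 0$, $h_L > c$, and $h_R = 2cx - h_L < c$ on $D$. Hence
no path of type $CG$, $CC$, $C$, or $G$ reaches this final location.

\section{Conclusion}

For $r \leq \frac{\sqrt{3}}{2}$, the seven-candidate theorem of \cite{Kumar24}
has been derived from the identities of Lemma~\ref{lem:identity}, without the
maximum principle. In this range, the optimal path is of type $CC$ when the
final location is strictly inside a turning circle, and of type $CG$, $C$, or
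$G$ otherwise. The second conclusion holds for all $r \in (0, 1)$. For
$r > \frac{\sqrt{3}}{2}$, some locations inside the turning circles require
other path types, which are not classified here.

\begin{thebibliography}{99}

\bibitem{Dubins} L. E. Dubins, ``On curves of minimal length with a constraint
on average curvature, and with prescribed initial and terminal positions and
tangents,'' \emph{Amer. J. Math.}, vol. 79, pp. 497--516, 1957.

\bibitem{RS} J. A. Reeds and L. A. Shepp, ``Optimal paths for a car that goes
both forwards and backwards,'' \emph{Pacific J. Math.}, vol. 145,
pp. 367--393, 1990.

\bibitem{PMP} L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze, and
E. F. Mishchenko, \emph{The Mathematical Theory of Optimal Processes}.
Interscience, 1962.

\bibitem{ST} H. J. Sussmann and G. Tang, ``Shortest paths for the Reeds-Shepp
car: a worked out example of the use of geometric techniques in nonlinear
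optimal control,'' Rutgers University, Rep. SYCON-91-10, 1991.

\bibitem{BCL} J.-D. Boissonnat, A. C\'er\'ezo, and J. Leblond, ``Shortest paths
of bounded curvature in the plane,'' in \emph{Proc. IEEE Int. Conf. Robot.
Automat.}, 1992, pp. 2315--2320.

\bibitem{CH} E. J. Cockayne and G. W. C. Hall, ``Plane motion of a particle
subject to curvature constraints,'' \emph{SIAM J. Control}, vol. 13,
pp. 197--220, 1975.

\bibitem{BB} X.-N. Bui and J.-D. Boissonnat, ``Accessibility region for a car
that only moves forwards along optimal paths,'' INRIA, Tech. Rep., 1994.

\bibitem{Monroy} F. Monroy-P\'erez, ``Non-Euclidean Dubins' problem,''
\emph{J. Dyn. Control Syst.}, vol. 4, pp. 249--272, 1998.

\bibitem{Darbha} S. Darbha, A. Pavan, K. R. Rajagopal, S. Rathinam,
D. W. Casbeer, and S. G. Manyam, ``Optimal geodesic curvature constrained
Dubins' paths on a sphere,'' \emph{J. Optim. Theory Appl.}, vol. 197,
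pp. 966--992, 2023.

\bibitem{Kumar25} D. P. Kumar, S. Darbha, S. G. Manyam, and D. Casbeer, ``A new
approach to motion planning in 3D for a Dubins vehicle: special case on a
sphere,'' arXiv:2504.01215, 2025.

\bibitem{Li} L. Li, Q. Feng, Y. Liang, and K. Li, ``An analytic solution to the
optimal spherical Dubins path problem with geodesic curvature constraints,''
arXiv:2601.01174, 2026.

\bibitem{Kumar23} D. P. Kumar, S. Darbha, S. G. Manyam, D. Tran, and
D. W. Casbeer, ``Optimal geodesic curvature constrained Dubins' path on sphere
with free terminal orientation,'' in \emph{Proc. Ninth Indian Control Conf.},
2023, pp. 377--382.

\bibitem{Kumar24} D. P. Kumar, S. Darbha, S. G. Manyam, and D. Casbeer,
``Generalization of optimal geodesic curvature constrained Dubins' path on
sphere with free terminal orientation,'' arXiv:2409.09954, 2024.

\bibitem{KumarEq} D. P. Kumar, S. Darbha, S. G. Manyam, D. W. Casbeer, and
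M. Pachter, ``Equivalence of Dubins path on sphere with geographic coordinates
and moving frames,'' arXiv:2408.07206, 2024.

\bibitem{Isaacs} R. Isaacs, \emph{Differential Games}. Wiley, 1965.

\bibitem{Bolt} V. G. Boltyanskii, ``Sufficient conditions for optimality and
the justification of the dynamic programming method,'' \emph{SIAM J. Control},
vol. 4, pp. 326--361, 1966.

\bibitem{BC} U. Boscain and Y. Chitour, ``Time-optimal synthesis for
left-invariant control systems on $SO(3)$,'' \emph{SIAM J. Control Optim.},
vol. 44, pp. 111--139, 2005.

\bibitem{BM} U. Boscain and P. Mason, ``Time minimal trajectories for a spin
1/2 particle in a magnetic field,'' \emph{J. Math. Phys.}, vol. 47, 062101,
2006.

\end{thebibliography}

\end{document}
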